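# On Phase Retrieval with Arbitrary Amplitudes on a Known Random Support

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of a signal of length $n$ from the magnitudes of its $n$-point DFT, when the signal is known to vanish outside a given, uniformly random set $S$ of $k$ locations. Jaganathan, Oymak and Hassibi showed that for $k=O(n^{1/2-\epsilon})$ the solution is unique with high probability, whatever the non-zero values on $S$ are. We ask how far this guarantee extends.**

**Fix $0<\delta\le 1$, and consider all complex signals on $S$ with at least $\delta k\ge 3$ non-zero entries. We prove that, with high probability, all of them are determined up to a global phase among signals on $S$, provided $k\le c(\delta)\,n$ and $n$ is prime, or $k\le c(\delta)\,n\log\log n/\log n$ and $n$ is arbitrary. The first bound has the optimal order. We construct examples showing that the second also has the optimal order when $n$ is a power of two and $\delta<1$. The largest admissible sparsity therefore depends on the factorization of $n$. The results concern uniqueness, and no efficient algorithm is claimed.**

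***Index Terms*—Phase Retrieval, Sparse Signals, Periodic Autocorrelation, Uncertainty Principle, Bézout's Theorem**

## I. Introduction

Diffraction experiments record the modulus of a Fourier transform and discard its phase. For a periodic object such as a crystal, the data is equivalent to the periodic autocorrelation. It does not determine the object without prior information, and the simplest such information is a set of locations outside which the object vanishes.

Jaganathan, Oymak and Hassibi [1] studied this problem for a known random support of size $k$ in $\mathbb Z_n$. They join two locations by an edge when their difference occurs only once, so that the autocorrelation reveals the product of the two signal values. For $k=O(n^{1/2-\epsilon})$ this graph is connected and contains a triangle with high probability, which gives uniqueness [1, Lemma III.1 and Theorem III.1]. Their analysis of semidefinite relaxation needs Gaussian amplitudes, but their uniqueness argument only needs the amplitudes to be non-zero. It holds even if they are chosen by an adversary who has seen the support.

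Uniqueness from the aperiodic autocorrelation, where polynomial factorization is available, is treated in [2] and [3]. For periodic data, Bendory and Edidin [4] conjectured uniqueness at linear sparsity for *generic* amplitudes. Ghosh and Rigollet [5] proved local estimates for collision-free signals and for certain random signals. The closest work is that of Zhang and Zhang [6], who consider real signals on a known random support. They prove local stability at generic signals for $k=O(n^{1-\epsilon})$. For signals with a constant fraction of non-zero entries and $k\le c\sqrt n$, they prove local stability at every signal, and global stability among non-negative signals. These last two results also rest on the graph of unique differences.

To our knowledge, no uniqueness theorem for all amplitudes was known in this model beyond sparsity of order $\sqrt n$. The graph cannot give much more, since it typically has no edges once $k\ge4\sqrt{n\log n}$ (Lemma IV.1). Standard arguments based on nets also face an obstacle. Two single spikes have the same Fourier magnitudes, so signals of large dynamic range come arbitrarily close to ambiguous ones.

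In this paper we extend the uniqueness guarantee to $k\le c(\delta)K(n)$, where

$$K(n)=\max\Big\{P(n),\ \frac{n\log\log n}{\log n}\Big\} \tag{1}$$

and $P(n)$ is the largest prime factor of $n$. With high probability over the support, the guarantee covers all complex signals with at least $\delta k\ge3$ non-zero entries (Theorem III.1). The order $K(n)$ is optimal for prime $n$. For $\delta<1$ it is also optimal for powers of two (Corollary IV.1).

The main idea is to let the locations move off the grid. Pairs of signals whose first $L$ Fourier magnitudes agree then lie on an algebraic variety. We show that an ambiguous pair on a typical support can only lie on a component of small dimension. When $L$ is a small fraction of $n$, Bézout's theorem shows that such components account for an exponentially small fraction of all supports.

Section II states the problem. Section III proves uniqueness, and Section IV gives the matching examples. Section V lists what remains open. A scaling lemma is proved in the Appendix.

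## II. Problem Setup

Let $\omega=e^{2\pi i/n}$. For $\mathbf x\in\mathbb C^n$, indexed by $\mathbb Z_n$, write

$$\hat x(l)=\sum_{s\in\mathbb Z_n}x_s\omega^{sl},\qquad l\in\mathbb Z .$$

Knowing $|\hat x|$ is equivalent to knowing the periodic autocorrelation $\mathbf a(\mathbf x)$, whose entries are $a_d=\sum_s x_{s+d}\overline{x_s}$. We say that $\mathbf x$ is a signal *on* $S\subseteq\mathbb Z_n$ if it vanishes outside $S$.

**Definition.** Let $0<\delta\le1$. A set $S$ of size $k$ is *$\delta$-determining* if the following holds. Whenever $\mathbf x,\mathbf y\in\mathbb C^n$ are signals on $S$, $\mathbf x$ has at least $\delta k$ non-zero entries, and $|\hat x|=|\hat y|$, we have $\mathbf y=\alpha\mathbf x$ with $|\alpha|=1$.

If $S$ is $1$-determining, the recovery problem of [1] has a unique solution up to sign for every choice of non-zero real amplitudes. Taking $\delta<1$, as in [6], allows $S$ to overestimate the true support.

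Some lower bound on the number of non-zero entries is necessary. By averaging, some $d\ne0$ has $|S\cap(S-d)|\ge k(k-1)/(n-1)$, and any signal on this intersection can be shifted inside $S$.

Throughout, a random $k$-set is a uniformly random $k$-element subset of $\mathbb Z_n$. Logarithms are natural, and $n$ is sufficiently large.

## III. Unique Recovery

Fix an integer $1\le L\le n$ and put $I=\{0,1,\dots,L-1\}$. We use two parameters of a set $S$.

The first counts collisions. Let $r(S)$ be the largest number of ordered pairs $(s,s')\in S^2$ that have a common sum, or a common non-zero difference.

The second measures an uncertainty principle. Let $\mathcal E(S)$ be the space of functions on $\mathbb Z$ of the form

$$f(l)=\sum_{s\in S}(c_s+c_s'\,l)\,\omega^{sl},\qquad c_s,c_s'\in\mathbb C. \tag{2}$$

Such a function is zero only if all its coefficients are zero. Let $M(S)$ be the minimum of $|\{l\in I: f(l)\neq0\}|$ over non-zero $f\in\mathcal E(S)$.

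### A. Sufficient Criteria for Uniqueness

For $t\ge1$, take location variables $(z,z')\in\mathbb C^{2t}$ and amplitude variables $(u,u',v,v')\in\mathbb C^{4t}$. Define

$$F_l=\Big(\sum_{j}u_jz_j^l\Big)\Big(\sum_ju_j'(z_j')^l\Big)-\Big(\sum_jv_jz_j^l\Big)\Big(\sum_jv_j'(z_j')^l\Big),$$

and let $V_t\subseteq\mathbb C^{2t}\times\mathbb C^{4t}$ be the variety

$$z_jz_j'=1\quad(1\le j\le t),\qquad F_l=0\quad(l\in I). \tag{3}$$

Call $T=\{s_1,\dots,s_t\}\subseteq\mathbb Z_n$ *exceptional* if some irreducible component of $V_t$ of dimension at most $t/2$ contains a point with $z_j=\omega^{s_j}$ for all $j$. By symmetry, this does not depend on the ordering of $T$.

The first lemma will bound the tangent spaces of $V_t$. We rescale the rows of a matrix and then bound its rank through a Frobenius norm, a strategy used for design matrices in [7]. The rescaling is what makes the sizes of the amplitudes irrelevant.

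**Lemma III.1.** *Let $\Phi\subseteq\mathbb C^I$ be a subspace of dimension $4$ whose non-zero elements all have at least $M\ge2$ non-zero values. Let $T\subseteq\mathbb Z_n$. The space of tuples $(\varphi_s,\psi_s)_{s\in T}$ with $\overline{\varphi_s},\psi_s\in\Phi$ and*

$$\sum_{s\in T}\big(\varphi_s(l)\,\omega^{sl}+\psi_s(l)\,\omega^{-sl}\big)=0\qquad(l\in I) \tag{4}$$

*has complex dimension at most $128\,r(T)\,n/M$.*

*Proof:* By Lemma VI.1 in the Appendix, there are weights $\lambda_l>0$ and a basis $f_1,\dots,f_4$ of $\Phi$ such that the vectors $\mathbf g_l=\sqrt{\lambda_l}\,(f_1(l),\dots,f_4(l))^T$ satisfy

$$\sum_{l\in I}\mathbf g_l\mathbf g_l^*=\mathbf I_4,\qquad \|\mathbf g_l\|^2\le \frac8M .$$

In particular $\sum_l\|\mathbf g_l\|^4\le32/M$.

Multiply equation $l$ of (4) by $\sqrt{\lambda_l}$ and expand in this basis and its conjugate. The space in question becomes the kernel of the matrix $\mathbf B$ whose row $l$ is $(\omega^{sl}\mathbf g_l^*,\ \omega^{-sl}\mathbf g_l^T)_{s\in T}$. For $d\in\mathbb Z_n$ put

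$$\mathbf U(d)=\sum_l\omega^{dl}\mathbf g_l\mathbf g_l^*,\qquad \mathbf W(d)=\sum_l\omega^{-dl}\mathbf g_l\mathbf g_l^T .$$

The $(s,s')$ block of $\mathbf B^*\mathbf B$ is

$$\begin{pmatrix}\mathbf U(s'-s)&\mathbf W(s+s')\\[2pt] \overline{\mathbf W(s+s')}&\overline{\mathbf U(s'-s)}\end{pmatrix},$$

and $\mathbf U(0)=\mathbf I_4$. Since $L\le n$, Parseval's identity gives

$$\sum_d\|\mathbf U(d)\|_F^2=\sum_d\|\mathbf W(d)\|_F^2=n\sum_l\|\mathbf g_l\|^4\le\frac{32n}M .$$

Each sum and each non-zero difference occurs for at most $r(T)$ pairs $(s,s')$. Hence $\|\mathbf B^*\mathbf B-\mathbf I\|_F^2\le128\,r(T)\,n/M$. Every zero eigenvalue of $\mathbf B^*\mathbf B$ contributes $1$ to the left side. ■

**Lemma III.2.** *Let $|S|=k$. Suppose that*

$$M(S)\ge\frac{256\,r(S)\,n}{\delta k} \tag{5}$$

*and that no subset of $S$ of size at least $\delta k$ is exceptional. Then $S$ is $\delta$-determining.*

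*Proof:* Suppose $\mathbf x,\mathbf y$ violate the definition. They have the same non-zero norm by Parseval's identity, so they are linearly independent. Let $T=\{s_1,\dots,s_t\}\subseteq S$ be the union of their supports, so that $t\ge\delta k$. We abbreviate $x_{s_j},y_{s_j}$ to $x_j,y_j$. The point

$$z_j=\omega^{s_j},\quad z_j'=\omega^{-s_j},\quad (u_j,u_j',v_j,v_j')=(x_j,\bar x_j,y_j,\bar y_j)$$

lies on $V_t$. We bound the kernel of the Jacobian of (3) at this point.

Let $\Phi$ be the span of the functions $\hat x(l),\hat y(l),l\hat x(l),l\hat y(l)$ on $I$. Since $\mathbf x$ and $\mathbf y$ are independent, every non-trivial combination of these four is the restriction of a non-zero element of $\mathcal E(S)$. It therefore has at least $M(S)\ge 2$ non-zero values on $I$. Thus $\dim\Phi=4$, and Lemma III.1 applies with $M=M(S)$.

Take a kernel vector $(\dot z,\dot z',\dot u,\dot u',\dot v,\dot v')$. Linearizing $z_jz_j'=1$ gives $\dot z_j=\theta_jz_j$ and $\dot z_j'=-\theta_jz_j'$ for some $\theta_j\in\mathbb C$. Linearizing $F_l=0$ then gives exactly (4), with

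$$\varphi_{s_j}(l)=(\dot u_j+l\theta_jx_j)\,\overline{\hat x(l)}-(\dot v_j+l\theta_jy_j)\,\overline{\hat y(l)},$$

$$\psi_{s_j}(l)=(\dot u_j'-l\theta_j\bar x_j)\,\hat x(l)-(\dot v_j'-l\theta_j\bar y_j)\,\hat y(l).$$

The linear map from kernel vectors to tuples $(\varphi_s,\psi_s)$ is injective. Indeed, $\varphi_{s_j}=0$ forces $\dot u_j=\dot v_j=\theta_jx_j=\theta_jy_j=0$. Since $(x_j,y_j)\ne(0,0)$, we get $\theta_j=0$. Then $\psi_{s_j}=0$ forces $\dot u_j'=\dot v_j'=0$.

By Lemma III.1 and (5), the kernel has dimension at most $128\,r(S)n/M(S)\le\delta k/2\le t/2$. The same bound holds for the dimension of every component of $V_t$ through the point. Hence $T$ is exceptional, a contradiction. ■

### B. Probability of Success of Lemma III.2

We first count exceptional sets. We use the two-homogeneous Bézout theorem [8], which states the following. Consider $N_1+N_2$ polynomials on $\mathbb C^{N_1}\times\mathbb C^{N_2}$, the $i$th having degrees at most $(d_i,d_i')$ in the two groups of variables. The number of their isolated common zeros is at most the coefficient of $A^{N_1}B^{N_2}$ in $\prod_i(d_iA+d_i'B)$.

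**Lemma III.3.** *For $1\le t\le n/2$, a random $t$-set is exceptional with probability at most $\big(2^{14}\sqrt{L/n}\,\big)^t$.*

*Proof:* Let $\pi$ be the projection onto $(z,z')$. Fix integers $0\le d\le D\le t/2$. Let $Z$ be the union of the closures of $\pi(W)$, taken over the components $W$ of $V_t$ with $\dim W=D$ and $\dim\pi(W)=d$. We claim that

$$\deg Z\le2^{11t}L^{t-d}. \tag{6}$$

For each component $Z_i$ of $Z$, choose one such $W_i$ above it. Let $W_i^\circ$ be the set of points of $W_i$ on no other component of $V_t$. Over a dense open subset $Z_i^\circ\subseteq Z_i$, the fibres of $W_i^\circ$ are non-empty and have pure dimension $D-d$.

Choose $d$ generic affine hyperplanes in the location variables. Together they meet $Z$ in $\deg Z$ points, and they meet each $Z_i$ only inside $Z_i^\circ$. Next choose $D-d$ generic affine hyperplanes in the amplitude variables. Together these meet each of the finitely many fibres over those points in a non-empty finite set. The intersection of $V_t$ with all $D$ hyperplanes therefore has at least $\deg Z$ isolated points.

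The hyperplanes and the equations $z_jz_j'=1$ define a variety of dimension $5t-D$. Cut it successively by $5t-D$ generic linear combinations of the $F_l$. A generic combination does not vanish identically on a component that is not contained in $V_t$. So after $i$ cuts, each such component has dimension at most $5t-D-i$. At the end, every component of positive dimension lies in $V_t$, and the isolated points found above remain isolated.

We now have $6t$ equations in $6t$ variables, and each $F_l$ has degrees at most $(2L,2)$. Hence $\deg Z$ is at most the coefficient of $A^{2t}B^{4t}$ in

$$(2A)^tA^dB^{D-d}(2LA+2B)^{5t-D}.$$

This coefficient is $2^{6t-D}\binom{5t-D}{t-d}L^{t-d}$, which proves (6).

Call a point with $z_jz_j'=z_j^n=1$ for all $j$ a grid point. Then $Z$ contains at most $n^d\deg Z$ grid points, by the usual induction on $d$ [9]. Indeed, a component of positive dimension is not contained in all the hypersurfaces $z_j^n=1$. Intersecting it with one that does not contain it keeps all its grid points, lowers its dimension by one, and multiplies its degree by at most $n$.

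There are at most $4^t$ pairs $(d,D)$, and $L^{t-d}n^d\le n^t(L/n)^{t/2}$ for each of them. So at most $2^{13t}n^t(L/n)^{t/2}$ ordered tuples enumerate an exceptional set. The number of ordered tuples of distinct elements is at least $(n/2)^t$, and the lemma follows. ■

It remains to verify (5). We will use that a random $k$-set contains a given set $T$ with probability at most $(k/n)^{|T|}$.

**Lemma III.4.** *A random $k$-set satisfies $r(S)\le50(k^2/n+\log n)$ with probability at least $1-2/n$.*

*Proof:* Fix a sum or a non-zero difference. The pairs of distinct elements of $\mathbb Z_n$ realizing it form a graph with at most $n$ edges and maximum degree at most $2$. Let $j=\lceil8k^2/n+2\log n\rceil$. The probability that $S$ contains $j$ disjoint edges is at most

$$\binom nj(k/n)^{2j}\le(e/8)^j\le n^{-2}.$$

Otherwise $S$ contains at most $3(j-1)$ edges. Each edge accounts for at most two ordered pairs, and at most two further pairs have the form $(s,s)$. A union bound over at most $2n$ graphs completes the proof. ■

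We give two lower bounds on $M(S)$. The first extends Chebotarev's theorem on roots of unity (see [10]) to double roots. We adapt Frenkel's proof [11].

**Lemma III.5.** *Let $n=mq$ with $q$ prime. Every set $S$ of size $k$ satisfies $M(S)\ge\lfloor L/m\rfloor-2k+1$.*

*Proof:* Let $f\in\mathcal E(S)$ be non-zero. For some $0\le l_0<m$, the function $g(j)=f(l_0+mj)$ is non-zero. It has the form $\sum_{i=1}^t(b_i+b_i'j)\zeta_i^j$, where $t\le k$ and the $\zeta_i$ are distinct $q$th roots of unity. We have $l_0+mj\in I$ for $0\le j<\lfloor L/m\rfloor$, and $\lfloor L/m\rfloor\le q$. So it suffices to show that $g$ has fewer than $2t$ zeros in $\{0,\dots,q-1\}$.

Suppose $J$ is a set of $2t$ such zeros. The square matrix with rows $(\zeta_i^j,\ j\zeta_i^j)_{i\le t}$, $j\in J$, is singular. A dependence among its rows gives a non-zero polynomial $R(X)=\sum_{j\in J}\rho_jX^j$ divisible by $\prod_i(X-\zeta_i)^2$. With $\zeta=e^{2\pi i/q}$, we may take the $\rho_j$ in $\mathbb Z[\zeta]$ and not all divisible by $1-\zeta$.

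Reduce modulo $1-\zeta$. The quotient ring is $\mathbb F_q$, and every $\zeta_i$ maps to $1$. So the reduction of $R$ is non-zero and divisible by $(X-1)^{2t}$. Applying $(X\,d/dX)^a$ and setting $X=1$ gives $\sum_{j\in J}\rho_jj^a=0$ in $\mathbb F_q$ for $0\le a<2t$. The elements of $J$ are distinct modulo $q$, so this Vandermonde system has only the zero solution, a contradiction. ■

The second bound holds for every $n$. It combines Prony's method with a theorem of Rónyai, Babai and Ganapathy [12]. Given $N$ polynomials of degree at most $\nu$ in $b$ variables over a field, record at each point which of them vanish. The theorem states that at most $\binom{N\nu+b}{b}$ different sets are recorded.

**Lemma III.6.** *If $4k\le L$, then with probability at least $1-1/n$ a random $k$-set satisfies*

$$M(S)\ge\frac{L\log(n/k)}{40\log n}.$$

*Proof:* Let $f\ne0$ be as in (2), and let $T=\{s:(c_s,c_s')\neq(0,0)\}$. Put

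$$Q(X)=\prod_{s\in T}(X-\omega^s)\prod_{s:\,c_s'\ne0}(X-\omega^s),\qquad \nu=\deg Q\le2|T|.$$

If $\sigma$ denotes the shift $(\sigma f)(l)=f(l+1)$, the polynomials $R$ with $R(\sigma)f=0$ are exactly the multiples of $Q$.

We first show how any window $\mathbf w=(w_0,\dots,w_{2\nu-1})$ of consecutive values of $f$ determines $T$. The matrix $\mathbf H=(w_{i+j})_{0\le i,j<\nu}$ is non-singular. Otherwise, for some $R\ne0$ of degree less than $\nu$, the function $R(\sigma)f$ would have $\nu$ consecutive zeros. It is annihilated by $Q(\sigma)$ and $Q(0)\ne0$, so it would vanish identically, which is impossible.

Let $\Delta_\nu(\mathbf w;X)$ be the determinant whose rows are $(w_i,\dots,w_{i+\nu})$ for $0\le i<\nu$, followed by $(1,X,\dots,X^\nu)$. Combining the columns with the coefficients of $Q$ turns the last column into $(0,\dots,0,Q(X))^T$. So $\Delta_\nu=\det(\mathbf H)\,Q(X)$, and

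$$T=\{s\in\mathbb Z_n:\Delta_\nu(\mathbf w;\omega^s)=0\}. \tag{7}$$

For $\nu\le2k$ and $b\ge1$, let $\mathcal T_{\nu,b}$ be the family of sets of size at least $\nu/2$ that have the form (7) for some $\mathbf w\in\mathbb C^{2\nu}$ with exactly $b$ non-zero entries. This family does not depend on $S$. The positions of these entries can be chosen in at most $(2\nu)^b\le n^b$ ways. For fixed positions, (7) records the vanishing of $n$ polynomials of degree at most $\nu$ in $b$ variables. Therefore

$$|\mathcal T_{\nu,b}|\le n^b\binom{n\nu+b}b\le n^b(n\nu+1)^b\le n^{3b}.$$

Put $\beta=\log(n/k)/(10\log n)$. If $b\le\beta\nu$, a given member of $\mathcal T_{\nu,b}$ lies in $S$ with probability at most $(k/n)^{\nu/2}\le n^{-5b}$. So the probability that $S$ contains a member of some $\mathcal T_{\nu,b}$ with $b\le\beta\nu$ is at most $2k\sum_{b\ge1}n^{-2b}\le1/n$.

Suppose this does not happen, and let $f\in\mathcal E(S)$ be non-zero. Each of its windows of length $2\nu$ is non-zero, and hence has more than $\beta\nu$ non-zero entries. The interval $I$ contains $\lfloor L/(2\nu)\rfloor\ge L/(4\nu)$ disjoint windows. Thus $M(S)\ge\beta L/4$. ■

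**Theorem III.1.** *For every $0<\delta\le1$ there are constants $c(\delta)>0$ and $n_0(\delta)$ with the following property. If $n\ge n_0(\delta)$ and $3/\delta\le k\le c(\delta)K(n)$, with $K(n)$ as in (1), then a random $k$-set is $\delta$-determining with probability at least $1-n^{-1/2}$.*

*Proof:* Set

$$\gamma=2^{-28-4/\delta},\qquad L=\lfloor\gamma n\rfloor,\qquad c=10^{-7}\delta\gamma .$$

Then $4k\le L$. Suppose first that $k\ge\log^3n$. We check the two hypotheses of Lemma III.2.

A random $t$-subset of $S$ is a random $t$-set, and $2^{14}\sqrt{L/n}\le2^{-2/\delta}$. By Lemma III.3, the expected number of exceptional subsets of $S$ of size at least $\delta k$ is at most

$$\sum_{t\ge\delta k}\binom kt2^{-2t/\delta}\le2^{-k}.$$

Next, $n\log n/k\le n/\log^2n\le cK(n)$ for large $n$. On the event of Lemma III.4,

$$\frac{256\,r(S)\,n}{\delta k}\le\frac{12800}\delta\Big(k+\frac{n\log n}k\Big)\le\frac{25600\,c}{\delta}K(n)\le\frac{\gamma K(n)}{160}.$$

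If $K(n)=P(n)$, Lemma III.5 gives $M(S)\ge(\gamma-2c)K(n)$. Otherwise $\log(n/k)\ge\frac12\log\log n$. Since $L\ge\gamma n/2$, we then have $M(S)\ge\gamma K(n)/160$ on the event of Lemma III.6. In both cases (5) holds. The total failure probability is at most $2^{-k}+3/n\le n^{-1/2}$.

For $k<\log^3n$ we use the triangle argument of [1]. With probability $1-O(k^4/n)$, all ordered pairs of distinct elements of $S$ have distinct differences. The autocorrelation then reveals $x_s\bar x_{s'}$ for all $s\ne s'$. If $x_{s_1},x_{s_2},x_{s_3}$ are three non-zero entries, then

$$|x_{s_1}|^2=\frac{(x_{s_1}\bar x_{s_2})(x_{s_3}\bar x_{s_1})}{x_{s_3}\bar x_{s_2}}.$$

Once the phase of $x_{s_1}$ is fixed, the products $x_s\bar x_{s_1}$ determine the remaining entries. ■

For real signals, uniqueness for all amplitudes implies a qualitative form of robustness at every such signal. The proof uses the midpoint identity, as in [6].

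**Corollary III.1.** *Let $S$ be $\delta$-determining, and let $\mathbf x$ be a real signal on $S$ with at least $\delta|S|$ non-zero entries. There is a finite constant $C$, depending on $\mathbf x$ and $S$, such that every real signal $\mathbf y$ on $S$ satisfies*

$$\min_\pm\|\mathbf y\pm\mathbf x\|\le C\,\|\mathbf a(\mathbf y)-\mathbf a(\mathbf x)\|.$$

*Proof:* For a real signal $\mathbf w$ on $S$ we have $\mathbf a(\mathbf x+\epsilon\mathbf w)-\mathbf a(\mathbf x-\epsilon\mathbf w)=2\epsilon\,\mathbf a'(\mathbf x)\mathbf w$, where $\mathbf a'$ is the Jacobian. For small $\epsilon>0$, the support of $\mathbf x+\epsilon\mathbf w$ contains that of $\mathbf x$. So $\mathbf a'(\mathbf x)\mathbf w=0$ implies $\mathbf x+\epsilon\mathbf w=\pm(\mathbf x-\epsilon\mathbf w)$, and hence $\mathbf w=0$. The Jacobian is therefore injective, which gives the bound near $\pm\mathbf x$.

For $\|\mathbf y\|\ge2\|\mathbf x\|$, the entries at lag zero differ by $\|\mathbf y\|^2-\|\mathbf x\|^2\ge\|\mathbf x\|\,\|\mathbf y-\mathbf x\|$. On the remaining compact set, $\|\mathbf a(\mathbf y)-\mathbf a(\mathbf x)\|$ is continuous and never zero. ■

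## IV. Limits of Unique Recovery

### A. The Graph of Unique Differences

We first confirm that the sufficient condition of [1] cannot reach the range of Theorem III.1. Recall that $\{s,s'\}\subseteq S$ is an edge if no other pair in $S$ has difference $\pm(s-s')$.

**Lemma IV.1.** *If $k\ge4\sqrt{n\log n}$, the graph of a random $k$-set has no edges with probability at least $1-1/n$.*

*Proof:* Let $b=\lfloor k/2\rfloor-1$. Expose two elements $s,s'$ of $S$, then a set $A$ of $b$ further elements, and then $b$ more. If $\{s,s'\}$ is an edge, all these elements must avoid the $b$-element set $A+s-s'$. Considering the last $b$ draws, this has probability at most $(1-b/n)^b\le n^{-3}$. There are at most $n^2$ pairs. ■

### B. Ambiguous Signals

Counting dimensions, as in [4], shows that no set with $k\ge n/2+2$ is $\delta$-determining for any $\delta$. A real autocorrelation has only $\lfloor n/2\rfloor+1<k$ free entries. By invariance of domain, it cannot be injective on the open set of signals that are positive on $S$.

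When $n$ has a suitable small divisor, ambiguities appear much earlier. They come from the Dirac comb, the extremal signal for the discrete uncertainty principle [13].

**Lemma IV.2.** *Let $h\ge3$ divide $n$, and let $H$ be the subgroup of $\mathbb Z_n$ of order $h$. Suppose that a set $S$ of size $k$ contains a coset of $H$. Then there are real signals $\mathbf x,\mathbf y$ on $S$, with a common support of size at least $k-n/h$, such that $|\hat x|=|\hat y|$ and $\|\mathbf x\|_\infty\ne\|\mathbf y\|_\infty$.*

*Proof:* Let $\mathbf v$ be the indicator of a coset $H_0\subseteq S$. Define $\mathbf u$ as follows.

- On $H_0$, its values are $h-1,-1,\dots,-1$.
- On any other coset that meets $S$ in $j\ge2$ points, its values at these points are $1,-\frac1{j-1},\dots,-\frac1{j-1}$.
- Everywhere else, it is zero.

Then $\mathbf u$ sums to zero over every coset. If $h\mid l$, the function $s\mapsto\omega^{sl}$ is constant on cosets, so $\hat u(l)=0$. If $h\nmid l$, then $\hat v(l)=0$. Hence

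$$\mathbf x=\mathbf u+\tfrac14\mathbf v,\qquad \mathbf y=\mathbf u-\tfrac14\mathbf v$$

have the same Fourier magnitudes. Both have the support of $\mathbf u$, which omits at most one point of $S$ from each of the $n/h$ cosets. Finally, $\|\mathbf x\|_\infty=h-\frac34$ and $\|\mathbf y\|_\infty=h-\frac54$. ■

Since their largest entries differ, these two signals are not related by any combination of shift, reversal and global phase.

**Theorem IV.1.** *Let $0<\delta<1$, and let $h$ be a divisor of $n$ with $3\le h\le\frac{\log n}{2\log\log n}$. If*

$$\frac{2n}{(1-\delta)h}\le k\le n,$$

*then a random $k$-set is $\delta$-determining with probability at most $h/\sqrt n$.*

*Proof:* We have $k-n/h\ge\delta k$. By Lemma IV.2, it suffices to show that $S$ is likely to contain a coset of $H$. Let $N$ be the number of cosets it contains. The bound on $h$ gives $h^h\le\sqrt n$. In particular $h\le n/h$, so $k-h\ge n/h$. Therefore

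$$E[N]=\frac nh\prod_{i=0}^{h-1}\frac{k-i}{n-i}\ge\frac nh\,h^{-h}\ge\frac{\sqrt n}h .$$

Since $\frac{k-h-i}{n-h-i}\le\frac{k-i}{n-i}$, the events for two distinct cosets have non-positive covariance. So $\mathrm{Var}(N)\le E[N]$, and Chebyshev's inequality gives $\Pr\{N=0\}\le h/\sqrt n$. ■

**Corollary IV.1.** *Fix $0<\delta<1$, let $c=c(\delta)$, and let $S$ be a random $k$-set with $3/\delta\le k\le n$. Each entry of the following table holds with probability tending to one as $n\to\infty$. The first row also holds for $\delta=1$.*

| Length $n$ | $S$ is $\delta$-determining if | $S$ is not $\delta$-determining if |
|---|---|---|
| prime | $k\le cn$ | $k\ge n/2+2$ |
| $mq$, with $q$ prime and $3\le m\le\frac{\log n}{2\log\log n}$ | $k\le cq$ | $k\ge\frac{2}{1-\delta}\,q$ |
| a power of two | $k\le c\,\frac{n\log\log n}{\log n}$ | $k\ge\frac8{1-\delta}\,\frac{n\log\log n}{\log n}$ |

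*Proof:* The middle column follows from Theorem III.1. In the last column, the first row is the dimension count above. The second row is Theorem IV.1 with $h=m$. For the third row, let $h$ be the largest power of two not exceeding $\frac{\log n}{2\log\log n}$. ■

## V. Conclusion

On a known random support, the uniqueness guarantee of [1] extends from sparsity $n^{1/2-\epsilon}$ to order $n\log\log n/\log n$ for every length, and to order $n$ for prime lengths. No assumption on the non-zero values is needed. If a fixed positive fraction of the entries may vanish, these orders are optimal for powers of two and for primes respectively.

Three questions are not settled here.

1. The signals of Lemma IV.2 typically vanish at some points of $S$. For $\delta=1$, linear sparsity may therefore be possible for every $n$.
2. The constant $c(\delta)$ is very small, and we have not tried to find its best value.
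3. We give no efficient algorithm and no estimate of the constant in Corollary III.1. That constant cannot be uniform over signals of unit norm, since a signal with full support can be arbitrarily close to a single spike.

## VI. Appendix

### A. Proof of the Scaling Lemma

The following is a variant of the scaling theorems of Barthe [14] and Forster [15].

**Lemma VI.1.** *Let $\Phi$ and $M$ be as in Lemma III.1, with $M$ an integer. There are weights $\lambda_l>0$ and a basis $f_1,\dots,f_4$ of $\Phi$ such that the vectors $\mathbf g_l=\sqrt{\lambda_l}\,(f_1(l),\dots,f_4(l))^T$ satisfy $\sum_l\mathbf g_l\mathbf g_l^*=\mathbf I_4$ and $\|\mathbf g_l\|^2\le8/M$.*

*Proof:* Start with any basis of $\Phi$, and let $\mathbf b_l\in\mathbb C^4$ list its values at $l$. By hypothesis, the $\mathbf b_l$ still span $\mathbb C^4$ after any $M-1$ of them are removed. Put $\tau=4/(M-1)\le8/M$. For $\lambda\in(0,1]^I$ define

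$$\mathbf A(\lambda)=\sum_l\lambda_l\mathbf b_l\mathbf b_l^*,\qquad\Psi(\lambda)=\log\det\mathbf A(\lambda)-\tau\sum_l\log\lambda_l .$$

Let $\lambda_{(1)}\le\lambda_{(2)}\le\cdots$ be the sorted weights. Dropping the terms with the $M-1$ smallest weights shows that $\mathbf A(\lambda)\succcurlyeq\kappa\lambda_{(M)}\mathbf I_4$, for some $\kappa>0$ independent of $\lambda$. Hence

$$\Psi(\lambda)\ge4\log\kappa+4\log\lambda_{(M)}-\tau\sum_{i=1}^M\log\lambda_{(i)}\ge4\log\kappa-\tau\log\lambda_{(1)} .$$

The right side tends to infinity as $\lambda_{(1)}\to0$, so $\Psi$ attains its minimum on $(0,1]^I$.

At a minimizer, any one weight can be decreased without leaving the domain. So $\partial\Psi/\partial\lambda_l\le0$, which says that $\lambda_l\mathbf b_l^*\mathbf A^{-1}\mathbf b_l\le\tau$. Changing the basis by $\mathbf A^{-1/2}$ gives $\mathbf g_l=\sqrt{\lambda_l}\,\mathbf A^{-1/2}\mathbf b_l$, and these vectors have both properties. ■
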